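# Oracle-Optimal Post-Processing for Intersecting Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many models must be trained to solve a fairness-constrained classification problem with many intersecting groups. With $k$ groups and accuracy $\varepsilon$, the standard reduction makes about $N=\log k/\varepsilon^2$ calls to an empirical risk minimization oracle. We show that $\tilde O(N^{1/3})$ calls suffice if the trained models are post-processed using group membership, and we prove a matching lower bound for all algorithms. This holds for constraints on false positive rates, false negative rates, error rates and selection rates, and for equalized odds.

For false positive, false negative or selection rate constraints, the algorithm runs in polynomial time and its sample size is polylogarithmic in $k$. Any ensemble that does not consult group membership needs $\tilde\Omega(N^{1/2})$ models. Post-processing therefore requires polynomially less training than every method that returns a mixture of models.

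## 1 Introduction

A fair classifier is usually specified by an optimization problem: minimize error over a class $\mathcal H$ while keeping some statistic, such as the false positive rate, nearly equal across $k$ groups. The usual solution reweights the data, trains a model, and repeats (Agarwal et al., 2018; Kearns et al., 2018). Reaching accuracy $\varepsilon$ takes about $N=\log k/\varepsilon^2$ rounds, and every round is a full empirical risk minimization (ERM) over $\mathcal H$.

Globus-Harris et al. (2022a) point to this cost as the reason to study post-processing. They show that one suitably multicalibrated regression function can be thresholded to solve many fair learning problems, even when the groups intersect. They describe training that function as comparable in cost to solving one problem directly, so the saving comes from reuse. Two more basic questions remain. How much training does a fair learning problem require? And can post-processing lower that amount when there is nothing to reuse?

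### 1.1 Our Results in Context

**A Cube Root Suffices.** We alternate training with post-processing and solve the problem with $\tilde O(N^{1/3})=\tilde O((\log k)^{1/3}\varepsilon^{-2/3})$ calls to an ordinary ERM oracle for $\mathcal H$ (Theorem 1). The result covers all four fairness notions of Globus-Harris et al. and any combination of them.

**Polynomial Time for Intersecting Groups.** Our first algorithm treats each of the up to $2^k$ group intersections separately. Our main algorithm avoids this for false positive, false negative and statistical parity constraints (Theorem 2). Between oracle calls it enforces a multicalibration condition with $O(k\log N)$ explicit tests. It needs no oracle for products of groups with hypotheses, or for threshold functions of the groups, both of which the earlier regression function must be calibrated against. An entire Pareto frontier then costs $\tilde O((\log k)^{1/3}\varepsilon^{-7/6})$ calls, which is below the standard bound for a single point (Corollary 1).

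**Lower Bounds and a Separation.** Every algorithm needs $\tilde\Omega(N^{1/3})$ calls, whatever its running time (Theorem 3). If the final classifier sees only the predictions of the trained models, it needs $\tilde\Omega(N^{1/2})$ of them (Theorem 4).

### 1.2 Additional Related Work

Post-processing for group fairness goes back to Hardt et al. (2016). Hu et al. (2023) and Xian and Zhao (2024) also derive guarantees for it from forms of multicalibration (Hébert-Johnson et al., 2018). Casacuberta et al. (2026) and Okoroafor (2026) bound oracle calls for the different problems of omniprediction and multi-group learning.

Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) minimize Euclidean-Lipschitz convex functions over the $\ell_1$ ball with $\tilde O(1/\varepsilon)$ subgradients. The dual of a fair ERM problem has a similar geometry, so we regard $1/\varepsilon$ as the benchmark to beat. Theorem 4 shows that a method which only mixes the models it finds cannot beat it.

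Alon et al. (2021) showed that richer aggregation rules can reduce the number of rounds in boosting. Patching a classifier on part of the population is central to Tosh and Hsu (2022) and Globus-Harris et al. (2022b). Our first algorithm keeps separate cuts for each intersection, like the multicut method of Birge and Louveaux (1988). It measures progress with a barrier, as in Vaidya (1996), and the barrier is the universal one of Nesterov and Nemirovskii (1994). Karmarkar et al. (2025) use, for matrix games, the idea that each query improves either the solution or a model of the problem.

### 1.3 Limitations

Our classifiers are randomized and use group membership at decision time, which some applications prohibit. Our post-processing uses labeled data and targets a given task or frontier. For error parity and equalized odds, our sample bound grows with the number of intersections, and removing that dependence is open.

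The bounds are tight for $1/\varepsilon\le k\le 2^{1/\varepsilon}$. With very few groups, cutting-plane methods make fewer calls. We have not optimized the polynomial work between calls, and we report no experiments.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$, and write $\Delta\mathcal H$ for its mixtures. Let $\mathcal G$ be a collection of $k$ groups $g:\mathcal X\to\{0,1\}$, one of which is the whole population. The *cell* of $x$ is its membership vector $z(x)=(g(x))_{g\in\mathcal G}$.

A randomized classifier is a function $\pi:\mathcal X\to[0,1]$ giving the probability of predicting 1. Its error is $\mathrm{err}(\pi)=\mathbb E[y+(1-2y)\pi]$.

**Definition 1 (False positive fairness).** With $\beta_g=\Pr[g=1\mid y=0]$, let
$$\mathrm{dis}_g(\pi)=\mathbb E[(1-y)(g-\beta_g)\pi],\qquad \mathrm{unf}(\pi)=\max_g|\mathrm{dis}_g(\pi)|.$$

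The disparity $\mathrm{dis}_g$ is the difference between the group and population false positive rates, multiplied by $\Pr[g=1,y=0]$. This is the definition used by Globus-Harris et al. (2022a). Appendix A covers the other fairness notions.

**Definition 2 (Solutions).** Given $\gamma\ge0$, let $\mathrm{OPT}=\inf\{\mathrm{err}(h):h\in\Delta\mathcal H,\ \mathrm{unf}(h)\le\gamma\}$. We assume that this problem is feasible. An *$\varepsilon$-solution* is any $\pi$ with $\mathrm{err}(\pi)\le\mathrm{OPT}+\varepsilon$ and $\mathrm{unf}(\pi)\le\gamma+\varepsilon$.

**Definition 3 (ERM oracle).** Given finitely many points $x_j$ and real costs $s_j$, the oracle returns an $h\in\mathcal H$ minimizing $\sum_j s_jh(x_j)$. An algorithm can evaluate the returned hypotheses anywhere, and has no other access to $\mathcal H$.

Throughout, $\varepsilon\le1/2$ and $N=\ln(2k+1)/\varepsilon^2$. Tildes hide powers of $\log N$. Running time counts real arithmetic operations, exponentials, and evaluations of groups and hypotheses. In Section 3 the algorithms work with the empirical distribution of a sample. Appendix C transfers their guarantees to $\mathcal D$.

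## 3 The Structure of an Oracle-Optimal Post-Processing

For $\alpha,\alpha'\in[0,1]$, consider the penalized objective
$$J(\pi)=\alpha\,\mathrm{err}(\pi)+\alpha'\,(\mathrm{unf}(\pi)-\gamma)_+\in[0,2],\qquad J^*=\min_{h\in\Delta\mathcal H}J(h).$$
It is a maximum of $m=2k+1$ affine functions:
$$J=\max_{i\le m}J_i,\qquad J_i(\pi)=b_i+\mathbb E[c_i(z(x),y)\,\pi(x)],\qquad |c_i|\le2. \tag{1}$$
For false positive fairness the coefficients have the further structure
$$c_i=c(y)+w(y)\,\phi_i(x),\qquad |c|\le1,\quad w\in\{0,1\},\quad|\phi_i|\le1, \tag{2}$$
with $c=\alpha(1-2y)$, $w=1-y$, and $\phi_i$ ranging over $0$ and $\pm\alpha'(g-\beta_g)$.

**Lemma 1.** A $2\varepsilon$-solution can be obtained by finding, for each of $O(\log(1/\varepsilon))$ objectives $J$, a classifier with $J(\pi)\le J^*+\varepsilon$.

All proofs for this section are in Appendix B.1.

**Smoothing.** For a scale $\mu\le10^{-3}$, set
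$$\ell=\ln m,\qquad r=(\mu^2/\ell)^{1/3}\le\tfrac1{100},\qquad C=1000\ln(\ell/\mu),\qquad T_\mu=\lceil600C/r\rceil.$$
Note that $(\ell/\mu)r^4=\mu r$. For $u\in\mathbb R^m$, let $\mathrm{smax}(u)=\frac\mu\ell\ln\sum_ie^{\ell u_i/\mu}$. Its gradient $\lambda$ is a probability vector. We use the standard facts
$$\max_iu_i\le\mathrm{smax}(u)\le\lambda\cdot u+\mu, \tag{3}$$
$$\mathrm{smax}(u+a\mathbf 1+u')\le\mathrm{smax}(u)+a+\lambda\cdot u'+\tfrac{\ell}{2\mu}\|u'\|_\infty^2. \tag{4}$$
Write $J_\mu=\mathrm{smax}(J_1,\dots,J_m)$, so that $J\le J_\mu\le J+\mu$.

To *query at $u$* is to call the oracle with costs $s=\sum_i\lambda_ic_i$. If the answer is $h$, define $\mathrm{gap}=\sum_i\lambda_i(u_i-J_i(h))$. Since $\sum_i\lambda_iJ_i(h)\le J^*$, inequality (3) gives
$$\max_iu_i\le J^*+\mu+\mathrm{gap}. \tag{5}$$

**Definition 4 (Phase).** A *phase at scale $\mu$* makes at most $T_\mu$ oracle calls and turns any $\pi_0$ with $J(\pi_0)\le J^*+2C\mu$ into a $\pi$ with $J(\pi)\le J^*+C\mu$.

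**Lemma 2.** Given a phase at every scale, one can find $\pi$ with $J(\pi)\le J^*+\varepsilon$ using $O(N^{1/3}\log^2N)$ oracle calls.

It remains to construct phases.

### 3.1 Post-Processing One Cell at a Time

**Theorem 1.** Suppose at most $Z$ cells have positive probability. Consider false positive, false negative, error or statistical parity fairness, or any combination of these. With probability $1-\delta$, an $\varepsilon$-solution can be found using $O(N^{1/3}\log^3N)$ oracle calls and $\mathrm{poly}(Z,d,N,\log\frac1\delta)$ samples.

This subsection uses only (1). The *profile* of $\pi$ in cell $z$ is
$$v_\pi(z)=\big(\mathbb E[(1-y)\pi\mid z],\ \mathbb E[y\pi\mid z]\big)\in\mathbb R^2.$$
Viewing $c_i(z,\cdot)$ as a vector in $\mathbb R^2$, we extend $J_i$ to arbitrary profiles by $J_i(v)=b_i+\mathbb E_z\langle c_i(z),v(z)\rangle$.

Given a set $\mathcal A$ of classifiers, we may mix them differently in each cell. Let
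$$K_z=\mathrm{conv}\{v_h(z):h\in\mathcal A\}+\{u\in\mathbb R^2:\|u\|_1\le\mu\}.$$
For $v$ in the interior of a convex body $K$, let $B_K(v)$ be the logarithm of the area of the polar body
$$(K-v)^\circ=\{\theta:\langle\theta,u-v\rangle\le1\text{ for all }u\in K\}.$$
The potential is
$$\Psi_{\mathcal A}(v)=J_\mu(v)+\mu\,\mathbb E_z\big[B_{K_z}(v(z))\big].$$

> **Algorithm 1 (One phase, cell by cell).** Start with $\mathcal A=\{\pi_0\}$ and repeat:
> 1. Let $v$ minimize $\Psi_{\mathcal A}$. If $T_\mu$ calls have been made, stop.
> 2. Query at $(J_i(v))_i$ to obtain $h$. If $\mathrm{gap}\le C\mu/2$, stop. Otherwise add $h$ to $\mathcal A$.
>
> Output a cell-wise mixture of $\mathcal A$ whose profile in each cell $z$ is within $\ell_1$ distance $\mu$ of $v(z)$.

**Lemma 3.** Each hypothesis added to $\mathcal A$ lowers $\min_v\Psi_{\mathcal A}(v)$ by at least $\mu r/2$.

*Proof Sketch.* Let $q$ be the mass of the cells in which $h$ noticeably beats $v$. In each such cell, adding $h$ removes a constant fraction of the polar body. This gains about $\mu q$ without moving $v$. Alternatively, we can move toward $h$ in those cells only. A step of length $t$ disturbs each constraint by $O(tq)$, so it gains about $t\mu-\ell t^2q^2/\mu$. The two options balance at $q=t=(\mu^2/\ell)^{1/3}$.

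### 3.2 Computing the Classifier Without Enumerating Cells

With intersecting groups, most cells may never appear in the sample. Our main theorem removes the dependence on $Z$.

**Theorem 2.** For false positive fairness, an $\varepsilon$-solution can be found with probability $1-\delta$ using
- $O(N^{1/3}\log^3N)$ oracle calls,
- $n=\mathrm{poly}(d,\log k,\frac1\varepsilon,\log\frac1\delta)$ samples, and
- $\mathrm{poly}(n,k,\frac1\varepsilon)$ time.

The same holds for false negative fairness and for statistical parity.

We now use (2), and we place the barrier on the predictions themselves. Set
$$\kappa=\frac r{1000},\qquad\zeta=\frac{\mu r}{1000},\qquad p_0=\frac{\mu\kappa}4,\qquad\tau=\frac{\zeta}{\ell/\mu+16/p_0^2}.$$
With $B(p)=-\ln(4p(1-p))\ge0$, the potential and its gradient are
$$\Psi(\pi)=J_\mu(\pi)+\mu\,\mathbb E[(w+\kappa)B(\pi)],\qquad\Gamma=s+\mu(w+\kappa)B'(\pi).$$
Here $s=\sum_i\lambda_ic_i$ is computed at the current $\pi$. The operation $\mathrm{clip}$ truncates values to $[p_0,1-p_0]$.

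For each power of two $\omega\in[p_0,1/2]$, define the *low band* $\{x:\omega/2<\pi(x)\le\omega\}$ and the *high band* $\{x:\pi(x)>1/2,\ \omega/2<1-\pi(x)\le\omega\}$. The bands of a clipped classifier partition $\mathcal X$. Since $1/p_0\le(\ell/\mu)^3$, there are at most $9\ln(\ell/\mu)$ of them.

**Definition 5 (Calibrated classifier).** The *tests* of $\pi$ are the functions $\pm\mathbf 1_R\phi_i$ and $\pm\mathbf 1_R\min(\pi,1-\pi)$, over all bands $R$ and all $i$. We call $\pi$ *calibrated* if $\mathbb E[a\Gamma]\ge-\zeta$ for every test $a$.

This is a multicalibration condition in which $\Gamma$ plays the role of the residual. It involves one group at a time.

> **Algorithm 2 (One phase, in polynomial time).** Let $\pi$ be $\pi_0$ truncated to $[\mu,1-\mu]$. Repeat the following at most $T_\mu$ times, then output $\pi$.
> 1. While some test $a$ has $\mathbb E[a\Gamma]<-\zeta$, set $\pi\leftarrow\mathrm{clip}(\pi+\tau a)$.
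> 2. Query at $(J_i(\pi))_i$ to obtain $h$. If $\mathrm{gap}\le C\mu/2$, stop.
> 3. Choose a band $R$ with $\mathbb E[\mathbf 1_Rs(\pi-h)]>5\mu$, and let $\omega$ be its level. If it is a high band, replace $h$ by $1-h$. Let $q=\mathbb E[\mathbf 1_Rwh]$.
> 4. If $q<r$, let $e=r\mathbf 1_Rh$.
> 5. If $q\ge r$, let $t=\frac{r\omega}{100(\omega+q)}$, $\Lambda=\frac\omega{8t}$ and $P=0$. While $\mathbb E[\mathbf 1_Rw(h-P)\phi]>q/\Lambda$ for some $\phi\in\{\pm\phi_i\}$, add $(q/\Lambda)\phi$ to $P$. Then let $e=t\mathbf 1_R(h-P)$.
> 6. Set $\pi\leftarrow\mathrm{clip}(\pi+e)$ for a low band, or $\pi\leftarrow\mathrm{clip}(\pi-e)$ for a high band.

The band in Step 3 exists because $\mathrm{gap}=\mathbb E[s(\pi-h)]$ and there are fewer than $C/10$ bands.

**Lemma 4.** Clipping never increases $\Psi$. Each update in Step 1 lowers $\Psi$ by at least $\tau\zeta/2$.

**Lemma 5.** Steps 3–6 lower $\Psi$ by at least $\mu r/200$. The loop in Step 5 ends within $O(r^{-3})$ iterations.

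*Proof Sketch.* If $q$ is small, we can afford a long step toward $h$, as in Lemma 3. If $q$ is large, we first subtract from $h$ its regression $P$ on the groups. The remainder hardly affects any fairness constraint. Because $\pi$ was calibrated before $h$ was known, subtracting $P$ costs almost none of the advantage of $h$.

**Corollary 1.** In the setting of Theorem 2, $\tilde O(\varepsilon^{-1/2}N^{1/3})$ oracle calls produce a list of classifiers whose mixtures contain an $\varepsilon$-solution for every feasible $\gamma$.

## 4 Lower Bounds

In both theorems, $\varepsilon$ is below an absolute constant, $1/\varepsilon\le k\le2^{1/\varepsilon}$, and $c_0>0$ is an absolute constant. The proofs are in Appendix B.2.

**Theorem 3.** Fix any fairness requirement from Theorem 1. Consider an algorithm that makes at most $c_0(N/\ln\frac1\varepsilon)^{1/3}$ oracle calls and whose sample size is any function of $k$, $\varepsilon$ and $|\mathcal H|$. On some feasible instance with at most $k$ groups, it fails to output an $\varepsilon$-solution with probability at least $9/10$.

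**Theorem 4.** There is a feasible false positive fairness instance with at most $k$ groups on which the following holds. If $T\le c_0(N/\ln\frac1\varepsilon)^{1/2}$, then no classifier $F(h_1(x),\dots,h_T(x))$, with $h_1,\dots,h_T\in\mathcal H$ and $F:\{0,1\}^T\to[0,1]$, is an $\varepsilon$-solution.

Mixtures are a special case of the classifiers in Theorem 4. Together with Theorem 2, this gives a polynomial separation between post-processing and every reduction that outputs a mixture of its oracle's answers.

## A Generalization to Other Fairness Notions

Each notion has disparities $\mathrm{dis}_g(\pi)=\mathbb E[w(g-\beta_g)f_\pi]$, where $\beta_g=\mathbb E[wg]/\mathbb E[w]$ (or $0$ if $\mathbb E[w]=0$).

| Notion | $w$ | $f_\pi$ |
|---|---|---|
| False positive | $1-y$ | $\pi$ |
| False negative | $y$ | $1-\pi$ |
| Statistical parity | $1$ | $\pi$ |
| Error | $1$ | $y+(1-2y)\pi$ |

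For a combination of notions, $\mathrm{unf}$ is the maximum over all of their absolute disparities. Equalized odds combines the first two rows.

Every disparity is affine in $\pi$, with a coefficient that is bounded by 1 and depends only on $(z,y)$. So (1) holds for every combination, with $m\le8k+1$. Each of the first three notions on its own also satisfies (2). The analysis of Algorithm 1 uses only (1), and that of Algorithm 2 uses only (1) and (2).

## B Expanded Proofs

### B.1 Proofs from Section 3

**Proof of Lemma 1.** Fix $\alpha'=1$ and write $V=(\mathrm{unf}-\gamma)_+$, which is convex. Since $J^*\le\alpha\,\mathrm{OPT}$, the classifier $\pi_\alpha$ found for weight $\alpha$ satisfies
$$\alpha(\mathrm{err}(\pi_\alpha)-\mathrm{OPT})+V(\pi_\alpha)\le\varepsilon.$$
If $V\le2\varepsilon$ at $\alpha=1$, that classifier is a $2\varepsilon$-solution. Otherwise, since $V\le\varepsilon$ at $\alpha=0$, bisection finds $\alpha_1<\alpha_2\le\alpha_1+\varepsilon$ with $V(\pi_{\alpha_1})\le2\varepsilon<V(\pi_{\alpha_2})$.

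Because $|\mathrm{err}-\mathrm{OPT}|\le1$, both classifiers satisfy $\alpha_2(\mathrm{err}-\mathrm{OPT})+V\le2\varepsilon$. Mix them so that their two values of $V$ average to exactly $2\varepsilon$. The mixture has $V\le2\varepsilon$ and $\alpha_2(\mathrm{err}-\mathrm{OPT})\le0$, where $\alpha_2>0$. ∎

**Proof of Lemma 2.** At $\mu=10^{-3}$ we have $2C\mu\ge2$, so the constant $1/2$ is a valid input. Halve $\mu$ after each phase. Since $C$ grows as $\mu$ shrinks, each output is a valid input for the next phase. Stop after the first phase with $C\mu\le\varepsilon$, at which point $\mu=\Omega(\varepsilon/\log N)$. The bounds $T_\mu=O(\ell^{1/3}\mu^{-2/3}\ln(\ell/\mu))$ grow geometrically, so their sum is $O(N^{1/3}\log^{5/3}N)$. ∎

**Proof of Lemma 3.** We first compute the gradient of the barrier. Let $Q=(K-v)^\circ$ have area $|Q|$ and centroid $\bar\theta$, and let $\sigma_K(\theta)=\max_{u\in K}\langle\theta,u\rangle$. The identity
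$$e^{\langle\theta,v\rangle-\sigma_K(\theta)}=\int_0^\infty e^{-t}\,\mathbf 1[\theta\in tQ]\,dt$$
gives
$$\int_{\mathbb R^2}e^{\langle\theta,v\rangle-\sigma_K(\theta)}d\theta=2|Q|,\qquad\int_{\mathbb R^2}\theta\,e^{\langle\theta,v\rangle-\sigma_K(\theta)}d\theta=6|Q|\,\bar\theta.$$
Hence $B_K$ is smooth and convex on the interior of $K$, with $\nabla B_K(v)=3\bar\theta$. At a boundary point the polar has infinite area, so $B_K\to\infty$ there by Fatou's lemma. The minimizer $v$ of $\Psi_{\mathcal A}$ is therefore interior, and in every cell
$$s(z)=-3\mu\,\bar\theta_z.$$

Let $S=\{z:\langle s(z),v(z)-v_h(z)\rangle\ge3\mu\}$ and $q=\Pr[z\in S]$. Since $\mathrm{gap}=\mathbb E_z\langle s,v-v_h\rangle>7\mu$,
$$\mathbb E_z[\mathbf 1_S\langle s,v-v_h\rangle]\ge4\mu.$$
Adding $h$ enlarges each $K_z$ to a body $K_z'$, which cannot increase any barrier.

*Case $q\ge r$.* For $z\in S$ we have $\langle\bar\theta_z,v_h-v\rangle\ge1$. Every $\theta$ in the new polar satisfies $\langle\theta,v_h-v\rangle\le1$. So the new polar lies in the old one, on one side of a line through the old centroid. Each side of a line through the centroid of a planar convex body holds at most $5/9$ of its area (Grünbaum, 1960). The potential at $v$ thus falls by at least $\mu q\ln(9/5)\ge\mu r/2$.

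*Case $q<r$.* Move to $v'=v+r\mathbf 1_S(v_h-v)$. Profiles of any two classifiers are within $\ell_1$ distance 1, so $\|v_h(z)-v(z)\|_1\le1+\mu$. Each $J_i$ therefore changes by at most $2(1+\mu)r^2$. By (4),
$$J_\mu(v')-J_\mu(v)\le-4\mu r+2(1+\mu)^2\mu r\le-\tfrac32\mu r.$$
For $z\in S$ we have $K_z'-v'(z)\supseteq(1-r)(K_z-v(z))$, so the barrier rises by at most $-2\ln(1-r)\le4r$. This adds at most $4\mu r^2\le\mu r$ to the potential. ∎

**Proof of Theorem 1.** Each $K_z-v(z)$ lies in the $\ell_1$ ball of radius 2. Its polar therefore contains $[-\frac12,\frac12]^2$, the barriers are nonnegative, and $\Psi_{\mathcal A}\ge J$. Initially,
$$\min\Psi_{\mathcal A}\le J(\pi_0)+\mu+\mu\ln(4/\mu^2)\le J^*+3C\mu.$$
If Algorithm 1 adds $T_\mu$ hypotheses, Lemma 3 gives $J(v)\le J^*$. If it stops on a small gap, (5) gives $J(v)\le J^*+\mu+C\mu/2$. Passing from $v$ to the output classifier adds at most $2\mu$. So Algorithm 1 is a phase. Lemmas 1 and 2 bound the number of calls, and Appendix C bounds the sample size. ∎

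The next two proofs use a consequence of (2), (4) and Taylor's theorem. Suppose $B''\le\bar B$ between $\pi(x)$ and $\pi(x)+e(x)$ wherever $e(x)\ne0$. Then
$$\Psi(\pi+e)-\Psi(\pi)\le\mathbb E[e\Gamma]+\frac\ell{2\mu}\max_i\big(\mathbb E[w\phi_ie]\big)^2+\frac{\mu\bar B}2\,\mathbb E[(w+\kappa)e^2]. \tag{6}$$
The term $\mathbb E[ce]$ shifts all the $J_i$ equally, so it has no second-order cost. We also use
$$B'(p)=-\frac1p+\frac1{1-p},\qquad B''(p)=\frac1{p^2}+\frac1{(1-p)^2}.$$

**Proof of Lemma 4.** Outside $[p_0,1-p_0]$ we have $\mu\kappa|B'|\ge\mu\kappa(1/p_0-2)\ge2$. Also $|J_\mu(\pi)-J_\mu(\pi')|\le2\,\mathbb E|\pi-\pi'|$. So clipping lowers the barrier term by at least as much as it can raise $J_\mu$.

For an update in Step 1, we have $|a|\le1$ and $\tau\le p_0/2$, so (6) applies with $\bar B=8/p_0^2$. The change in $\Psi$ is at most
$$-\tau\zeta+\tfrac12\tau^2\big(\ell/\mu+16/p_0^2\big)=-\tau\zeta/2.\qquad∎$$

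**Proof of Lemma 5.** Replacing $(\pi,h,c,\phi_i)$ by $(1-\pi,1-h,-c,-\phi_i)$ and adjusting the $b_i$ preserves $\Psi$, calibration and $s(\pi-h)$. So we may assume that $R$ is a low band.

On $R$ we have $\pi B'(\pi)\ge-1$. Calibration against the tests $\pm\mathbf 1_R\pi$ therefore gives
$$\mathbb E[\mathbf 1_R\pi s]\le\zeta+\mu(1+\kappa)\le2\mu.$$
By the choice of $R$,
$$\mathbb E[\mathbf 1_Rhs]\le-3\mu. \tag{7}$$
Also $B'(\pi)\le2-1/\omega\le0$ on $R$, and $q\le1$. Hence
$$\mathbb E[\mathbf 1_Rh\Gamma]\le-3\mu+\mu q(2-1/\omega)\le-\mu(1+q/\omega). \tag{8}$$

*Case $q<r$.* Here $|\mathbb E[w\phi_ie]|\le rq\le r^2$. By (4) and (7), $J_\mu$ changes by at most $-3\mu r+\mu r/2$. For $p\le1/2$, convexity gives
$$B(p+r)-B(p)\le B(\tfrac12+r)-B(\tfrac12)\le8r^2.$$
The barrier term thus rises by at most $16\mu r^2\le\mu r/2$, and $\Psi$ falls by at least $2\mu r$.

*Case $q\ge r$.* The quantity $\mathbb E[\mathbf 1_Rw(h-P)^2]$ starts at $q$, and each iteration in Step 5 lowers it by at least $(q/\Lambda)^2$. So there are at most $\Lambda^2/q$ iterations, which is $O(r^{-3})$ because $\Lambda\le19/r$. At the end, $P$ is a combination of the $\phi_i$ whose coefficients have absolute sum at most $\Lambda$, and
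$$\mathbb E[\mathbf 1_Rw(h-P)^2]\le q,\qquad\max_i\big|\mathbb E[\mathbf 1_Rw(h-P)\phi_i]\big|\le q/\Lambda. \tag{9}$$

Since $q\ge r$, we have $t\le\omega/100$, and so $|e|\le t+t\Lambda\le\omega/4$. On $R$, both $\pi$ and $\pi+e$ lie in $[\omega/4,5/8]$, where $B''\le18/\omega^2$. We bound the three terms of (6) in turn.

Calibration gives $|\mathbb E[\mathbf 1_RP\Gamma]|\le\Lambda\zeta$. Together with (8),
$$\mathbb E[e\Gamma]\le-t\mu(1+q/\omega)+t\Lambda\zeta\le-\frac{\mu r}{100}+\frac{\mu r}{1000}.$$

By (9),
$$|\mathbb E[w\phi_ie]|\le\frac{tq}\Lambda=\frac{8r^2\,\omega q}{10^4(\omega+q)^2}\le\frac{2r^2}{10^4},$$
so the second term is at most $\mu r/1000$.

Finally, $\mathbb E[we^2]/\omega^2\le t^2q/\omega^2\le10^{-4}r^2/q\le10^{-4}r$, and $\mathbb E[e^2]/\omega^2\le1/16$. The third term is therefore at most
$$9\mu\big(10^{-4}r+\kappa/16\big)\le\frac{2\mu r}{1000}.$$

The three terms sum to at most $-\mu r/200$. In both cases, the final clipping does not increase $\Psi$. ∎

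**Proof of Theorem 2.** We always have $\Psi\ge J\ge0$. After the initial truncation,
$$\Psi\le J(\pi_0)+3\mu+2\mu\ln(1/\mu)\le J^*+3C\mu.$$
If Algorithm 2 completes $T_\mu$ rounds, Lemmas 4 and 5 give $J(\pi)\le J^*$. If it stops on a small gap, (5) gives $J(\pi)\le J^*+C\mu$. So it is a phase, and Lemmas 1 and 2 bound the number of calls.

Each phase starts with $\Psi=O(1)$. It therefore performs $O(1/(\tau\zeta))=\mathrm{poly}(N)$ updates in Step 1, and by Lemma 5 it performs $\mathrm{poly}(N)$ iterations in Step 5. Each of these requires $O(k\log N)$ sample averages. Appendix C bounds the sample size. ∎

**Proof of Corollary 1.** We use the sandwich method (Rote, 1992). Let $S(\alpha)$ be the minimum of $\alpha\,\mathrm{err}+(1-\alpha)\,\mathrm{unf}$ over $\Delta\mathcal H$. Let $\hat S(\alpha)$ be its minimum over the classifiers found so far. Both are concave and 1-Lipschitz, and $\hat S$ only decreases over time. Solving this objective at $\alpha$ with Lemma 2 ensures that $\hat S(\alpha)\le S(\alpha)+\varepsilon$.

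Solve at $0$ and $1$, and then process dyadic intervals level by level, using $\hat S$ as it stands at the start of the level. If $\hat S$ exceeds its chord on an interval by at most $\varepsilon$, retire the interval. Concavity of $S$ gives $\hat S\le S+2\varepsilon$ there. Otherwise, solve at the midpoint and split the interval.

On a split interval of length $2^{-j}$, the slope of $\hat S$ drops by more than $2^j\varepsilon$. The total drop on $[0,1]$ is at most 2. Level $j$ therefore has at most $\min(2^j,2^{1-j}/\varepsilon)$ splits, and there are $O(\varepsilon^{-1/2})$ splits in all.

At the end, $\hat S\le S+2\varepsilon$ everywhere. By the minimax theorem and the convexity of $\mathrm{unf}$, for every $h\in\Delta\mathcal H$ some mixture of our classifiers has error at most $\mathrm{err}(h)+2\varepsilon$ and unfairness at most $\mathrm{unf}(h)+2\varepsilon$. Rescale $\varepsilon$ and apply Appendix C. ∎

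### B.2 Proofs from Section 4

**Proof of Theorem 3.** By exchanging the two labels and the two predictions if necessary, we may assume that the requirement includes false positive, statistical parity or error fairness.

*The instance.* Let
$$L=\min\Big\{\Big\lfloor\frac{\ln k}{\ln(1/\varepsilon)}\Big\rfloor,\ \Big\lfloor\frac1{320\varepsilon}\Big\rfloor\Big\}=\Omega\Big(\frac{\ln k}{\ln(1/\varepsilon)}\Big).$$
Let $A\ge4$ be the largest power of two with $LA^{3/2}\le1/(40\varepsilon)$. Put $M=LA$, so that $M=\Omega(L^{1/3}\varepsilon^{-2/3})$. We show that $M/4$ calls do not suffice.

The distribution is uniform on $M$ blocks of $n'$ points each. Every point has a fixed label, chosen independently to be 1 with probability $2/3$. All $o(1)$ terms refer to $n'\to\infty$. The hypothesis $h_j$, for $j\le M$, equals the label on block $j$ and equals 1 elsewhere.

Arrange the blocks into $L$ runs of length $A$, and let $W$ be the Sylvester–Hadamard matrix of order $A$. Form a sign vector $\sigma\in\{\pm1\}^M$ by choosing a row of $W$ or of $-W$ for each run. Each such $\sigma$ defines a group, namely the union of the blocks with $\sigma_j=1$. There are at most $(2A)^L\le k$ groups. For $u\in\mathbb R^A$ we have $\|Wu\|_\infty\ge\|u\|_2\ge\|u\|_1/\sqrt A$. Summing over runs gives
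$$\max_\sigma\langle\sigma,u\rangle\ge\|u\|_1/\sqrt A\qquad\text{for all }u\in\mathbb R^M. \tag{10}$$

Set $\gamma=\varepsilon$. With probability $1-o(1)$, every block has a $1/3+o(1)$ fraction of negatives. The uniform mixture over $\mathcal H$ then has disparities $o(1)$ under every notion. So the instance is feasible, and
$$\mathrm{OPT}\le\tfrac13-\tfrac1{3M}+o(1).$$

*What the algorithm learns.* Fix the algorithm's coins and the locations of its samples. With each answer $h_j$, let it see $j$ and all labels in block $j$. For any fixed sequence of at most $M/4$ indices, consider the output when the answers are forced to follow that sequence. This output is independent of the unsampled labels in all other blocks.

Apply Hoeffding's inequality, with a union bound over the finitely many sequences and blocks. With probability $1-o(1)$, the actual output $\pi$ has the following property. There is a set $U$ of exactly $M/4$ blocks such that, in every block outside $U$, $\pi$ rejects positives and negatives at rates that differ by $o(1)$.

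*Why this fails.* Let $a_j$ and $a_j'$ be the rates at which $\pi$ rejects negatives and positives in block $j$. Let $x_j$ be $1/3$ minus the error in block $j$, so that $x_j=\frac13a_j-\frac23a'_j+o(1)$. Define
$$u_j=\begin{cases}a_j&\text{for false positive fairness,}\\ \frac13a_j+\frac23a_j'&\text{for statistical parity,}\\ x_j&\text{for error fairness.}\end{cases}$$
In each case $x_j\le u_j+o(1)$ for all $j$, and $x_j\le-u_j/3+o(1)$ for $j\notin U$.

Let $\psi_j=1$ on $U$ and $\psi_j=-1/3$ elsewhere, and let $\bar u$ be the mean of $u$. Since $\sum_j\psi_j=0$,
$$\tfrac13-\mathrm{err}(\pi)\le\tfrac1M\langle\psi,u\rangle+o(1)\le\tfrac1M\|u-\bar u\mathbf 1\|_1+o(1).$$
The group defined by $\sigma$ has absolute disparity at least $|\langle\sigma,u-\bar u\mathbf 1\rangle|/(6M)-o(1)$. If $\mathrm{unf}(\pi)\le2\varepsilon$, then (10) gives
$$\tfrac13-\mathrm{err}(\pi)\le12\sqrt A\,\varepsilon+o(1).$$
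An $\varepsilon$-solution would therefore require $\frac1{3M}\le13\sqrt A\,\varepsilon+o(1)$. This contradicts $M\sqrt A\le1/(40\varepsilon)$. The algorithm fails with probability $1-o(1)$ over a random labeling, and hence with probability at least $9/10$ for some fixed feasible labeling. ∎

**Proof of Theorem 4.** Let $L$ be the largest odd integer that is at most $\ln k/\ln(1/\varepsilon)$, and let $M=\lfloor\sqrt L/(200\varepsilon)\rfloor$. For small $\varepsilon$ we have $M\ge\max(15,2L)$ and $1+\binom ML\le\varepsilon^{-L}\le k$. We show that $T\le M/2$ does not suffice.

*The instance.* Let $x=(x_0,\dots,x_M)\in\{\pm1\}^{M+1}$ with $x_0$ uniform. Given $x_0$, the variables $y,x_1,\dots,x_M$ are independent, with
$$\Pr[y=1\mid x_0]=\tfrac12+\tfrac{x_0}4,\qquad\mathbb E[x_j\mid x_0]=\tfrac{x_0}M.$$
The hypotheses are $h^0=\mathbf 1[x_0=1]$ and $h^j=\mathbf 1[x_j=-1]$ for $1\le j\le M$. The groups are the whole population and $g_S=\mathbf 1[\sum_{j\in S}x_j>0]$ for each $S\subseteq\{1,\dots,M\}$ of size $L$. Set $\gamma=0$.

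Write $\Pr[g_S=1\mid x_0]=\frac12+\nu x_0$, so that $\beta_{g_S}=\frac12-\frac\nu2$. For any $\pi$, let $t(\pi)=\mathbb E[\pi\mid x_0=1]-\mathbb E[\pi\mid x_0=-1]$. Conditioning on $x_0$ gives $\mathrm{err}(\pi)=\frac12-\frac14t(\pi)$ and
$$\mathrm{dis}_{g_S}(\pi)=\tfrac3{16}\nu\,t(\pi)+\tfrac18\mathrm{Cov}(g_S,\pi\mid x_0=1)+\tfrac38\mathrm{Cov}(g_S,\pi\mid x_0=-1). \tag{11}$$

Among $L$ independent signs of mean $b$, a given sign is pivotal for the majority with probability
$$p(b)=p(0)(1-b^2)^{(L-1)/2},\qquad p(0)=\binom{L-1}{(L-1)/2}2^{1-L}\ge\frac1{2\sqrt L}.$$
For $|b|\le1/M$ we have $(1-b^2)^{(L+1)/2}\ge1/2$. Put $\chi=Lp(0)/M$. Differentiating the majority probability in $b$ gives
$$\nu=\frac L2\int_0^{1/M}p(b)\,db\in[\chi/4,\ \chi/2].$$

*A good fair mixture exists.* For $j\ge1$ we have $t(h^j)=-1/M$. Both conditional covariances of $h^j$ with $g_S$ vanish if $j\notin S$. If $j\in S$, both equal $-\frac14(1-M^{-2})p(1/M)\le-p(0)/8$.

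By (11), the uniform mixture of $h^1,\dots,h^M$ has disparity at most $-\chi/16$, while $h^0$ has disparity in $(0,3\chi/32]$. Neither value depends on $S$. So some mixture of the two, with weight at least $2/5$ on $h^0$, is exactly fair. It has $t\ge2/5-1/M\ge1/3$. Every $\varepsilon$-solution therefore has $t\ge1/3-4\varepsilon\ge1/4$.

*Small ensembles are unfair.* Suppose $\pi$ is a function of at most $M/2$ hypotheses. Choose $S$ to avoid all of their indices. Both covariances in (11) then vanish. If $t(\pi)\ge1/4$,
$$\mathrm{dis}_{g_S}(\pi)\ge\frac3{16}\cdot\frac\chi4\cdot\frac14\ge\frac{3\sqrt L}{512M}>\varepsilon.\qquad∎$$

## C Out of Sample Guarantees

We use the following standard bound (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5 and Lemma 26.8). Suppose a class of $[0,1]$-valued functions has at most $\Pi$ distinct restrictions to any $n$ points. Then, with probability $1-\delta$, all of its empirical means are within $\xi=O(\sqrt{\ln(2\Pi/\delta)/n})$ of the true means. The conclusion extends to mixtures by linearity.

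Let $T=\mathrm{poly}(N)$ bound the number of oracle calls. We describe a class $\mathcal F$, fixed before sampling, whose mixtures contain every possible output.

*Algorithm 1.* Let $\mathcal F$ consist of the classifiers that choose $T$ hypotheses and then use, in each cell, one of these or the constant $1/2$. Cells absent from the sample use the constant. A cell-wise mixture is a mixture of such classifiers. By Sauer's lemma, $\mathcal F$ has at most $(n+1)^{dT}(T+1)^Z$ restrictions to $n$ points.

*Algorithm 2.* A sequence of phases produces a program with $\mathrm{poly}(N)$ elementary instructions that refer to at most $T$ hypotheses. Each instruction is determined by its type, a phase, a band, a sign, a group or hypothesis index, and the numbers $\alpha'$, $q$ and $\beta_g$. The number $\alpha'$ lies on a fixed grid of size $O(1/\varepsilon)$. The empirical values of $q$ and $\beta_g$ are ratios of integers that are at most $n$. So each instruction has $\mathrm{poly}(n,k,N)$ possibilities. Let $\mathcal F$ be the class of all such programs. Since $\ln k\le N$, the logarithm of its number of restrictions is at most $\mathrm{poly}(N)\,(d+1)\ln(n+1)$.

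Apply the bound to the functions $g(x)\,\mathbf 1[y=b]\,f(x)$, where $g\in\mathcal G$, $b\in\{0,1\}$ and $f\in\mathcal F\cup\mathcal H\cup\{1\}$. Then the error, $\mathbb E[wg]$ and $\mathbb E[wgf_\pi]$ are all estimated to within $O(\xi)$. This holds for every output $\pi$ and every $\pi\in\Delta\mathcal H$.

Writing hats for empirical quantities, we also have
$$\mathbb E[w]\,|\hat\beta_g-\beta_g|\le\hat\beta_g\big|\mathbb E[w]-\hat{\mathbb E}[w]\big|+\big|\hat{\mathbb E}[wg]-\mathbb E[wg]\big|=O(\xi).$$
Since $\mathrm{dis}_g(\pi)=\mathbb E[wgf_\pi]-\beta_g\,\mathbb E[wf_\pi]$ and $\mathbb E[wf_\pi]\le\mathbb E[w]$, every disparity is estimated to within $O(\xi)$ as well.

The sample sizes in Theorems 1 and 2 make all estimation errors for $\mathrm{err}$ and $\mathrm{unf}$ at most $\varepsilon/3$. Run the algorithm on the sample with tolerance $\gamma+\varepsilon/3$ and accuracy $\varepsilon/3$. Every mixture that is feasible for $\mathcal D$ is feasible for this empirical problem. On $\mathcal D$, the output therefore has error at most $\mathrm{OPT}+\varepsilon$ and unfairness at most $\gamma+\varepsilon$. ∎
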